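\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\arabic*.}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\newcommand{\dH}{d_{\mathcal H}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\title{A Short Proof of Posterior Consistency for Partially Identified Discrete Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
This paper gives a short proof of the theorem of Tamer and Walker (2026) that the posterior for an identified set is consistent in Hausdorff distance. The theorem, in full generality, follows from one inclusion between sets of choice probabilities, and that inclusion does not involve the data. We then replace the longest part of their argument, the verification of the hypotheses for Gaussian process priors. A single change of measure, applied to histogram averages, yields uniform consistency without tests, sieves, covering numbers or wavelets. The shorter argument also needs less: the prior may be left untruncated, and the smoothness required of a Mat\'ern prior in dimension $d$ drops from $(1+\sqrt5)d/4$ to $d/2$.
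\end{abstract}
\maketitle

\section{Introduction}

\subsection{Overview}
In many discrete response models, inequality restrictions turn a conditional probability mass function (PMF) $p$ into an identified set $\Gamma_{n,I}(p)$. \citet{TW}, henceforth TW, put a nonparametric prior on $p$ and study the posterior this induces on the set. Their main result, Theorem 4, says that this posterior concentrates at the true identified set. Its hypotheses are high-level, and TW go on to check them for convex identified sets and logistic stick-breaking Gaussian process (GP) priors. We simplify both the theorem's proof and this verification.

First, the theorem itself. TW condition the posterior on a neighborhood $V_n$ of the true PMF, and then on the identified set being nonempty, borrowing from the proof of their Theorem 5. They then bound a conditional capacity functional and a conditional probability involving a maximizer. None of these objects is needed. For large $n$, \emph{every} $p\in V_n$ has an identified set within $\varepsilon$ of the true one, so the bad event is a subset of $V_n^c$. The two estimates behind this inclusion are familiar, and both occur inside Step 3 of TW's proof. Our point is that they already constitute a proof.

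Second, the verification, which is where the statistical difficulty lies and where our route is different. TW derive an $L^2$ contraction rate from Hellinger tests, entropy bounds and a sieve. They upgrade it to uniform consistency through a second sieve, boundary-adapted wavelets and eigenvalue bounds for empirical Gram matrices. We instead compare two joint laws for the PMF and the data. If $p$ is drawn from the prior and the data are drawn from $p$, then $p$ is smooth and its averages over small cells match the observed frequencies. Jensen's inequality carries both facts over to the law under which the data come from the truth and $p$ from the posterior. The true PMF matches the same frequencies, so the two PMFs are uniformly close. For convex identified sets, moving along a line segment then replaces TW's analysis of Lagrange multipliers.

\subsection{Literature}
The closest work is TW, to whom the framework and the statement of the main theorem are due. We know of no other proof of that theorem. They build on \citet{KT}, where the reduced form is finite-dimensional. Locating the zeros of a criterion by separation and uniform convergence is standard in set estimation; see \citet{MT} and \citet{CHT}. The line segment argument is that of \citet{Rob}.

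For binary regression with GP priors, \citet{GR} prove $L^1$ consistency and \citet{VZa} obtain $L^2$ rates. In density estimation, \citet{GN} reach the supremum norm by building tests from linear estimators. Our use of cell frequencies follows their idea, and their results for truncated Gaussian priors have the same smoothness threshold as ours when $d=1$.

Passing from the Bayesian joint law to the true one is the theme of \citet{Kle}. The inequality we use for this purpose combines the entropy inequality of \citet{DV} with the bound of \citet{Bar} on the divergence from a Bayes mixture. Related information inequalities are applied to posteriors by \citet{Zha} and \citet{KV}. Our Lemma \ref{lem:osc} is an interpolation inequality of Landau--Kolmogorov type. These tools are all known. The contribution is the short route they give to TW's results.

\subsection{Outline}
Section \ref{sec:frame} sets up the model. Section \ref{sec:cons} states the main theorem and the results that verify its hypotheses. Section \ref{sec:ext} records two extensions, and Section \ref{sec:conc} concludes. The Appendix contains the proofs, none of which uses a result of TW.

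\section{Bayesian Inference Framework}\label{sec:frame}

We fix a realization $\{x_i\}_{i\ge1}$ of the covariates. When the assumptions hold for almost every realization, as in TW, so do the conclusions.

Label the responses $1,\dots,K$. Let $(\mathcal P,\Pi)$ be a measurable space of conditional PMFs $p=(p_1,\dots,p_K)$, equipped with a prior. Under $P_p^{(n)}$, the vector $Y^{(n)}=(Y_1,\dots,Y_n)$ has mass function $L_n(p,y)=\prod_{i\le n}p_{y_i}(x_i)$. The data are generated by $P_0^{(n)}=P_{p_0}^{(n)}$ for some $p_0\in\mathcal P$, and the posterior is
\[
\Pi_n(dp\mid y)=\frac{L_n(p,y)\,\Pi(dp)}{m_n(y)},\qquad m_n(y)=\int L_n(p,y)\,\Pi(dp).
\]
Limits of posterior probabilities are always in $P_0^{(n)}$-probability.

Given $\Gamma\subseteq\mathbb R^{d_\gamma}$ and a criterion $Q_n:\Gamma\times\mathcal P\to[0,\infty)$, the identified set is
\[
\Gamma_{n,I}(p)=\{\gamma\in\Gamma:Q_n(\gamma,p)=0\}.
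\]
We write $\dist$ for Euclidean distance and $\dH$ for Hausdorff distance. The distance from a point or a nonempty set to the empty set is $\infty$.

\begin{assumption}[Regularity]\label{as:reg}
For every $n$:
\begin{enumerate}
\item $L_n(\cdot,y)$ is measurable, and $m_n(y)>0$ whenever $L_n(p_0,y)>0$.
\item $\Gamma$ is compact, and $Q_n(\cdot,p)$ is lower semicontinuous for every $p$.
\item $p\mapsto\inf_{\gamma\in A}Q_n(\gamma,p)$ is measurable for every compact $A\subseteq\Gamma$.
\end{enumerate}
\end{assumption}

These requirements are contained in TW's Assumptions 1--4.

\section{Posterior Consistency for the Identified Set}\label{sec:cons}

\subsection{General Theorem}
The theorem has one hypothesis on the truth and one on the posterior.

\begin{assumption}[DGP]\label{as:dgp}
Each $\Gamma_{n,I}(p_0)$ is nonempty. For every $\varepsilon>0$ there is $\xi>0$ such that, for all large $n$ and all $\gamma\in\Gamma$,
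\[
Q_n(\gamma,p_0)<\xi\implies\dist(\gamma,\Gamma_{n,I}(p_0))<\varepsilon.
\]
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
There are measurable sets $V_n\subseteq\mathcal P$ with the following properties.
\begin{enumerate}
\item $\Pi_n(V_n\mid Y^{(n)})\to1$.
\item $u_n:=\sup_{\gamma\in\Gamma,\,p\in V_n}|Q_n(\gamma,p)-Q_n(\gamma,p_0)|\to0$.
\item For every $\varepsilon>0$ and all large $n$, we have $\dist(\gamma,\Gamma_{n,I}(p))\le\varepsilon$ for all $p\in V_n$ and $\gamma\in\Gamma_{n,I}(p_0)$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:dgp} is TW's Assumption 5.2 without its requirement that $\{\gamma:Q_n(\gamma,p_0)\ge\xi\}$ be compact. Assumption \ref{as:prior} follows from their Assumption 6 with $V_n$ equal to their $V_{n,\delta_n}$, the intersection of two sets whose posterior probabilities tend to one. The next result therefore contains their Theorem 4.

\begin{theorem}\label{thm:main}
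Under Assumptions \ref{as:reg}--\ref{as:prior}, the map $p\mapsto\dH(\Gamma_{n,I}(p),\Gamma_{n,I}(p_0))$ is measurable and, for every $\varepsilon>0$,
\[
\Pi_n\big(\dH(\Gamma_{n,I}(p),\Gamma_{n,I}(p_0))\ge\varepsilon\mid Y^{(n)}\big)\to0 .
\]
\end{theorem}

TW's Theorems 5 and 6, on misspecification, come with almost no further work. Put $\tilde Q_n(\gamma,p)=Q_n(\gamma,p)-\min_\Gamma Q_n(\cdot,p)$, and let $\tilde\Gamma_{n,I}(p)$ be its zero set.

\begin{corollary}\label{cor:mis}
Let Assumptions \ref{as:reg}, \ref{as:prior}.1 and \ref{as:prior}.2 hold.
\begin{enumerate}
\item If $\liminf_n\min_\Gamma Q_n(\cdot,p_0)>0$, then $\Pi_n(\Gamma_{n,I}(p)=\emptyset\mid Y^{(n)})\to1$.
\item If each $\Gamma_{n,I}(p_0)$ is nonempty and Assumption \ref{as:prior}.3 holds, the same probability tends to $0$.
\item If Assumptions \ref{as:dgp} and \ref{as:prior}.3 hold for $\tilde Q_n$ and $\tilde\Gamma_{n,I}$, then so does the conclusion of Theorem \ref{thm:main}.
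\end{enumerate}
\end{corollary}

\subsection{Verifying Assumption \ref{as:prior}}
We treat the geometry of the identified set first and the prior second.

\subsubsection{Convex Identified Sets}
In TW's models, $Q_n$ is chosen so that, for known functions $f_1,\dots,f_{d_f}$,
\begin{equation}\label{eq:ineq}
\Gamma_{n,I}(p)=\{\gamma\in\Gamma:F_n(\gamma,p)\ge0\},\qquad F_n(\gamma,p)=\min_{i\le n,\ j\le d_f}f_j(x_i,p(x_i),\gamma).
\end{equation}
Define
\[
e_n(p)=\sup_{\gamma\in\Gamma}\ \max_{i\le n,\ j\le d_f}|f_j(x_i,p(x_i),\gamma)-f_j(x_i,p_0(x_i),\gamma)|.
\]

\begin{proposition}\label{prop:slater}
Suppose that \eqref{eq:ineq} holds, $\Gamma$ is compact and convex, and each $f_j(x_i,p_0(x_i),\cdot)$ is concave. Suppose also that $F_n(\gamma^\circ,p_0)\ge\eta>0$ for some $\gamma^\circ\in\Gamma$. Then, whenever $e_n(p)\le\eta$,
\[
\dH(\Gamma_{n,I}(p),\Gamma_{n,I}(p_0))\le\diam(\Gamma)\,e_n(p)/\eta .
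\]
\end{proposition}

If $\eta$ is fixed and $\sup_{V_n}e_n\to0$, Assumption \ref{as:prior}.3 follows. This recovers TW's Proposition 4 without differentiability and without any condition on the boundary of $\Gamma$.

\subsubsection{Gaussian Priors}
Let $\Lambda(t)=e^t/(1+e^t)$. The stick-breaking map sends $z\in\mathbb R^{K-1}$ to the PMF
\[
S_k(z)=\Lambda(z_k)\prod_{j<k}(1-\Lambda(z_j))\quad(k<K),\qquad S_K(z)=\prod_{j<K}(1-\Lambda(z_j)).
\]
Let $W_1,\dots,W_{K-1}$ be independent centered Gaussian random elements of $C([0,1]^d)$, with reproducing kernel Hilbert spaces $\mathcal H_k$. Let $B$ have the law of $W$ conditioned on $\|W_k\|_\infty\le\bar B_k$ for all $k$. Here $\bar B_k\in(0,\infty]$, so truncation is optional. The prior $\Pi$ is the law of $p=S\circ B$.

The truth is $p_0=S\circ b_0$, where $b_0$ is continuous and $\|b_{0,k}\|_\infty\le\bar B_k$. The concentration functions are\footnote{This is the usual definition, and the one used in TW's proofs. Their display omits the square.}
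\[
\varphi_k(\delta)=\inf_{g\in\mathcal H_k:\ \|g-b_{0,k}\|_\infty<\delta}\tfrac12\|g\|_{\mathcal H_k}^2-\log\Pr(\|W_k\|_\infty<\delta).
\]
For vector-valued functions, $\|\cdot\|_\infty$ includes a maximum over coordinates.

\begin{assumption}[Covariates]\label{as:cov}
The covariates are i.i.d.\ on $[0,1]^d$, with a density bounded below by some $c>0$.
\end{assumption}

\begin{assumption}[Gaussian Process]\label{as:gp}
The prior and the truth are as above. There are $a>0$ and $\delta_n>0$ such that each $W_k$ lies almost surely in the H\"older space $C^a([0,1]^d)$, and
\[
\max_k\varphi_k(\delta_n)\le n\delta_n^2=o\big(n^{2a/(2a+d)}\big).
\]
\end{assumption}

\begin{theorem}\label{thm:gp}
Under Assumptions \ref{as:cov} and \ref{as:gp}, for almost every realization of the covariates and every $\varepsilon>0$,
\[
\Pi_n(\|p-p_0\|_\infty\ge\varepsilon\mid Y^{(n)})\to0 .
\]
\end{theorem}

Thus Assumption \ref{as:prior}.1 holds for $V_n=\{\|p-p_0\|_\infty<r_n\}$ when $r_n\downarrow0$ slowly enough. Theorem \ref{thm:gp} contains TW's Proposition 8, whose hypotheses imply ours (Appendix \ref{ap:compare}). It bypasses the $L^2$ rate of their Proposition 7, which we do not reprove.

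\begin{example}[Mat\'ern Priors]
Let each $W_k$ be a Mat\'ern process of smoothness $\alpha$, and let each $b_{0,k}$ belong to the H\"older and Sobolev spaces of order $\alpha$. Then $W_k\in C^a$ for all $a<\alpha$, and $\varphi_k(\delta)=O(\delta^{-d/\alpha})$ as $\delta\downarrow0$ \citep{VZc}. We may therefore take $n\delta_n^2$ of order $n^{d/(2\alpha+d)}$. If $d/2<a<\alpha$, then
\[
\frac d{2\alpha+d}<\frac12<\frac{2a}{2a+d},
\]
so Assumption \ref{as:gp} holds for every $\alpha>d/2$. TW obtain the range $\alpha>(1+\sqrt5)d/4$. The values $\alpha=3/2$ and $d=2$ used in their simulation lie in the first range but not the second.
\end{example}

Combining the two results gives consistency from primitive conditions.

\begin{corollary}\label{cor:full}
Let Assumptions \ref{as:reg}, \ref{as:cov} and \ref{as:gp} hold, and let the hypotheses of Proposition \ref{prop:slater} hold for all large $n$ with a fixed $\eta$. Suppose that $\sup_ne_n(p)\to0$ as $\|p-p_0\|_\infty\to0$. Then the conclusion of Theorem \ref{thm:main} holds for almost every realization of the covariates.
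\end{corollary}

The condition on $e_n$ holds, for example, for conditional moment inequalities $f_j(x,p(x),\gamma)=\sum_kg_j(k,x,\gamma)p_k(x)$ with bounded $g_j$.

\section{Extensions}\label{sec:ext}

\subsection{Aggregated Discrete Responses}
Suppose that $Y_i$ is a vector of multinomial counts from $M_i$ trials, with $1\le M_i\le\bar M$. Counts are sufficient, so the posterior equals the one based on the individual responses, with $x_i$ repeated $M_i$ times. In the proof of Theorem \ref{thm:gp}, repetition can only enlarge the cell counts, and it multiplies the divergence in Lemma \ref{lem:mass} by at most $\bar M$. The theorem therefore remains true, which gives TW's Proposition 9.

\subsection{Continuous Responses}
The proofs of Theorem \ref{thm:main}, Corollary \ref{cor:mis} and Proposition \ref{prop:slater} never refer to the likelihood. They apply as written when $p$ is a conditional density with a well-defined posterior.

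\section{Conclusion}\label{sec:conc}

Posterior consistency for the identified set has a deterministic part and a statistical part. The first is an inclusion of sets. For GP priors, the second follows from one exponential moment under the Bayesian joint law. Arranged this way, the proof is short, and it covers untruncated priors over a wider range of smoothness.

\begin{thebibliography}{99}
\bibitem[Barron(1998)]{Bar} Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, Oxford University Press, 27--52.
\bibitem[Bogachev(1998)]{Bog} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem[Chernozhukov et al.(2007)]{CHT} Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica}, 75, 1243--1284.
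\bibitem[Donsker and Varadhan(1975)]{DV} Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28, 1--47.
\bibitem[Ghosal and Roy(2006)]{GR} Ghosal, S. and Roy, A. (2006). Posterior consistency of Gaussian process prior for nonparametric binary regression. \emph{Annals of Statistics}, 34, 2413--2429.
\bibitem[Gin\'e and Nickl(2011)]{GN} Gin\'e, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. \emph{Annals of Statistics}, 39, 2883--2911.
\bibitem[Kleijn(2017)]{Kle} Kleijn, B. J. K. (2017). On the frequentist validity of Bayesian limits. arXiv:1611.08444.
\bibitem[Kline and Tamer(2016)]{KT} Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. \emph{Quantitative Economics}, 7, 329--366.
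\bibitem[Kruijer and van der Vaart(2013)]{KV} Kruijer, W. and van der Vaart, A. W. (2013). Analyzing posteriors by the information inequality. \emph{IMS Collections}, 9, 227--240.
\bibitem[Manski and Tamer(2002)]{MT} Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica}, 70, 519--546.
\bibitem[Robinson(1975)]{Rob} Robinson, S. M. (1975). An application of error bounds for convex programming in a linear space. \emph{SIAM Journal on Control}, 13, 271--273.
\bibitem[Tamer and Walker(2026)]{TW} Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.
\bibitem[van der Vaart and van Zanten(2008a)]{VZa} van der Vaart, A. W. and van Zanten, J. H. (2008a). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Annals of Statistics}, 36, 1435--1463.
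\bibitem[van der Vaart and van Zanten(2008b)]{VZb} van der Vaart, A. W. and van Zanten, J. H. (2008b). Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections}, 3, 200--222.
\bibitem[van der Vaart and van Zanten(2011)]{VZc} van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. \emph{Journal of Machine Learning Research}, 12, 2095--2119.
\bibitem[Zhang(2006)]{Zha} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34, 2180--2210.
\end{thebibliography}

\appendix

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\xi$ from Assumption \ref{as:dgp} at radius $\varepsilon/2$. For all large $n$ and every $p\in V_n$, each $\gamma\in\Gamma_{n,I}(p)$ satisfies $Q_n(\gamma,p_0)\le u_n<\xi$, and so lies within $\varepsilon/2$ of $\Gamma_{n,I}(p_0)$. Assumption \ref{as:prior}.3 puts each point of $\Gamma_{n,I}(p_0)$ within $\varepsilon/2$ of $\Gamma_{n,I}(p)$. Hence, for all large $n$,
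\[
\{p:\dH(\Gamma_{n,I}(p),\Gamma_{n,I}(p_0))\ge\varepsilon\}\subseteq V_n^c ,
\]
and $\Pi_n(V_n^c\mid Y^{(n)})\to0$.

For measurability, let $\gamma\in\Gamma$ and $A=\{\gamma'\in\Gamma:\|\gamma'-\gamma\|_2\le t\}$. By lower semicontinuity and compactness, $\dist(\gamma,\Gamma_{n,I}(p))\le t$ exactly when $\inf_AQ_n(\cdot,p)=0$. So $\dist(\gamma,\Gamma_{n,I}(p))$ is measurable in $p$. The Hausdorff distance is the supremum of $|\dist(\gamma,\Gamma_{n,I}(p))-\dist(\gamma,\Gamma_{n,I}(p_0))|$ over a countable dense subset of $\Gamma$, so it is measurable too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mis}]
Let $n$ be large and $p\in V_n$. In case 1, $\min_\Gamma Q_n(\cdot,p)\ge\min_\Gamma Q_n(\cdot,p_0)-u_n>0$, so $\Gamma_{n,I}(p)$ is empty. In case 2, it is nonempty by Assumption \ref{as:prior}.3. In case 3, apply Theorem \ref{thm:main} to $\tilde Q_n$, which inherits Assumption \ref{as:reg} and satisfies Assumption \ref{as:prior}.2 with the bound $2u_n$.
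\end{proof}

\section{Proofs of the Verification Results}

\subsection{Convex Identified Sets}

\begin{proof}[Proof of Proposition \ref{prop:slater}]
Put $e=e_n(p)$ and $t=e/\eta$. For $\gamma\in\Gamma$, the point $\gamma_t=(1-t)\gamma+t\gamma^\circ\in\Gamma$ is within $t\diam(\Gamma)$ of $\gamma$. We have $|F_n(\cdot,p)-F_n(\cdot,p_0)|\le e$ and, by concavity,
\[
F_n(\gamma_t,p_0)\ge(1-t)F_n(\gamma,p_0)+e .
\]
If $\gamma\in\Gamma_{n,I}(p_0)$, the right side is at least $e$, so $\gamma_t\in\Gamma_{n,I}(p)$. If $\gamma\in\Gamma_{n,I}(p)$, then $F_n(\gamma,p_0)\ge-e$ and the right side is nonnegative, so $\gamma_t\in\Gamma_{n,I}(p_0)$.
\end{proof}

\subsection{Gaussian Priors}
We use four classical inequalities. In the last two, $W$ is a centered Gaussian random element of $C([0,1]^d)$ with reproducing kernel Hilbert space $\mathcal H$.
\begin{enumerate}
\item \emph{Hoeffding.} An average of $s$ independent $\{0,1\}$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2st^2}$.
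\item \emph{Chernoff.} A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
\item \emph{Fernique.} If $q$ is a Borel seminorm with values in $[0,\infty]$ and $q(W)<\infty$ almost surely, then $Ee^{\tau q(W)^2}<\infty$ for some $\tau>0$ \citep[Section 2.8]{Bog}.
\item \emph{Cameron--Martin.} For $g\in\mathcal H$ and $\delta>0$,
\[
\Pr(\|W-g\|_\infty<\delta)\ge e^{-\|g\|_{\mathcal H}^2/2}\Pr(\|W\|_\infty<\delta)>0
\]
\citep[Section 5]{VZb}.
\end{enumerate}

Consider two laws for the pair $(p,Y^{(n)})$. Under $\mathbb P_\Pi$, draw $p\sim\Pi$ and then $Y^{(n)}\sim P_p^{(n)}$. Under $\mathbb P_0$, draw $Y^{(n)}\sim P_0^{(n)}$ and then draw $p$ from the posterior. Write $\mathbb E_\Pi$ and $\mathbb E_0$ for the expectations, and $\KL$ for Kullback--Leibler divergence.

\begin{lemma}\label{lem:transfer}
For any measurable $Z=Z(p,Y^{(n)})\ge0$ and any measurable $U$ with $\Pi(U)>0$,
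\[
\mathbb E_0Z\le\log\mathbb E_\Pi e^Z-\log\Pi(U)+\sup_{p\in U}\KL(P_0^{(n)},P_p^{(n)}).
\]
\end{lemma}

\begin{proof}
Both laws give $p$ the same conditional distribution given the data. Hence $R=L_n(p_0,Y^{(n)})/m_n(Y^{(n)})$ is the density of $\mathbb P_0$ with respect to $\mathbb P_\Pi$. By Jensen's inequality,
\[
\mathbb E_0Z-\mathbb E_0\log R\le\log\mathbb E_0(e^Z/R)\le\log\mathbb E_\Pi e^Z .
\]
By Jensen's inequality again, $\log m_n(y)\ge\log\Pi(U)+\int\log L_n(p,y)\,\Pi(dp\mid U)$. Therefore $\mathbb E_0\log R\le-\log\Pi(U)+\int\KL(P_0^{(n)},P_p^{(n)})\,\Pi(dp\mid U)$.
\end{proof}

Since $S$ has a continuous inverse, we may regard $B$ as a function of $p$.

\begin{lemma}\label{lem:mass}
Under Assumption \ref{as:gp}, let $U_n=\{\|B-b_0\|_\infty\le4\delta_n\}$. For all large $n$,
\[
-\log\Pi(U_n)\le Kn\delta_n^2,\qquad\sup_{p\in U_n}\KL(P_0^{(n)},P_p^{(n)})\le2Kn\delta_n^2 .
\]
\end{lemma}

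\begin{proof}
Write $\delta=\delta_n$, which is below every $\bar B_k$ for large $n$. Let $g\in\mathcal H_k$ satisfy $\|g-b_{0,k}\|_\infty<\delta$. Put $\lambda=(\bar B_k-\delta)/(\bar B_k+\delta)$, or $\lambda=1$ if $\bar B_k=\infty$. Then $\|\lambda g\|_\infty\le\bar B_k-\delta$ and $\|\lambda g-g\|_\infty\le2\delta$. So every function within $\delta$ of $\lambda g$ respects the truncation and is within $4\delta$ of $b_{0,k}$. Conditioning can only increase the probability of this ball. Applying the Cameron--Martin inequality at $\lambda g$ and optimizing over $g$ gives $\Pi(\|B_k-b_{0,k}\|_\infty\le4\delta)\ge e^{-\varphi_k(\delta)}$. Independence yields the first bound.

The function $z\mapsto\KL(S(z_0),S(z))$ attains its minimum, zero, at $z_0$. Its Hessian is diagonal with entries in $[0,1/4]$, because $-\log\Lambda$ and $-\log(1-\Lambda)$ both have second derivative $\Lambda(1-\Lambda)$. The function is therefore at most $\|z-z_0\|_2^2/8$. Summing over the observations gives the second bound.
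\end{proof}

All cubes below have sides parallel to the axes. For $b\in C([0,1]^d)$, define
\[
[b]_a=\sup_J\ \operatorname{side}(J)^{-a}\ \min_T\ \sup_{J}|b-T| ,
\]
where $J$ ranges over cubes in $[0,1]^d$ and $T$ over polynomials of degree at most $\lfloor a\rfloor$. This is a supremum of continuous seminorms, so it is Borel. It is finite on $C^a$ by Taylor's theorem.

When $1/h$ is an integer, partition $[0,1]^d$ into $h^{-d}$ cubes of side $h$, called cells. Let $\omega_h(b)$ be the supremum of $|b(x)-b(x')|$ over pairs $x,x'$ in a common cell. For vector-valued $b$, both $[b]_a$ and $\omega_h(b)$ include a maximum over coordinates.

\begin{lemma}\label{lem:osc}
There is $C_0=C_0(a,d)\ge1$ such that, for $1\le\ell\le1/h$,
\[
\omega_h(b)\le C_0\big((\ell h)^a[b]_a+\|b\|_\infty/\ell\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $b$. Enclose a given cell in a cube $J\subseteq[0,1]^d$ of side $\ell h$. Choose $T$ with $\sup_J|b-T|\le r:=(\ell h)^a[b]_a$. Polynomials of bounded degree form a finite-dimensional space, so rescaling $J$ to the unit cube gives $\sup_J\|\nabla T\|_2\le C(\ell h)^{-1}\sup_J|T|$ with $C=C(a,d)$. Thus $b$ varies on the cell by at most $2r+C\sqrt d\,(\|b\|_\infty+r)/\ell$.
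\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gp}]
The expected posterior probability in the theorem is $\mathbb P_0(\|p-p_0\|_\infty\ge\varepsilon)$, so it is enough to show that this tends to zero. Step 1 chooses the cells, Step 2 changes measure, and Step 3 passes from cell averages to pointwise values.

\step{1} Let $h=1/\lceil n^{1/(2a+d)}\rceil$ and $\nu=cnh^d/2$. Then $\nu$ is of order $n^{2a/(2a+d)}$, so
\begin{equation}\label{eq:scales}
h^{-d}=O(n),\qquad h^{2a}=O(1/\nu),\qquad n\delta_n^2+\log n=o(\nu).
\end{equation}
By Chernoff's inequality, the probability that some cell contains fewer than $\nu$ of the first $n$ covariates is at most $h^{-d}e^{-\nu/4}$. This is summable in $n$. By the Borel--Cantelli lemma, almost every realization has at least $\nu$ design points in every cell for all large $n$. Fix such a realization.

\step{2} Let $n_I$ be the number of design points in the cell $I$, and put
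\[
D(p)=\max_{I,k}\Big|\frac1{n_I}\sum_{i\le n:\ x_i\in I}\big(\mathbf 1\{Y_i=k\}-p_k(x_i)\big)\Big| .
\]
For every $p$ and $u>0$, Hoeffding's inequality and a union bound give
\begin{equation}\label{eq:hoef}
P_p^{(n)}(\nu D(p)^2>u)\le2Kh^{-d}e^{-2u}.
\end{equation}
Integrating, $e^{\nu D(p)^2}$ has mean at most $1+2Kh^{-d}$ under $P_p^{(n)}$. By Fernique's inequality, $\mathbb E_\Pi e^{\tau[B]_a^2}<\infty$ for some $\tau>0$; truncation costs only a constant factor. So $Z=\nu D(p)^2+\tau[B]_a^2$ satisfies $\log\mathbb E_\Pi e^Z=O(\log n)$. Lemmas \ref{lem:transfer} and \ref{lem:mass} now give
\[
\mathbb E_0\big(\nu D(p)^2+\tau[B]_a^2\big)\le3Kn\delta_n^2+O(\log n)=o(\nu).
\]
Combining this with \eqref{eq:scales}, and with \eqref{eq:hoef} at $p_0$, we obtain
\begin{equation}\label{eq:two}
\Delta:=D(p)+D(p_0)\to0\quad\text{and}\quad h^a[B]_a\to0\quad\text{in $\mathbb P_0$-probability.}
\end{equation}

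\step{3} The averages of $p_k$ and $p_{0,k}$ over the design points of any cell differ by at most $\Delta$. All first partial derivatives of $S_k$ are bounded by one, so
\[
\|p-p_0\|_\infty\le\Delta+K\omega_h(B)+K\omega_h(b_0).
\]
Since $b_0$ is uniformly continuous, it remains to show that $\omega_h(B)\to0$ in $\mathbb P_0$-probability.

Choose $\beta>0$ such that $p_{0,k}(x)\ge2e^{-\beta}$ for all $k$ and $x$. Suppose that $\Delta\le e^{-\beta}$, and fix $k<K$. Every cell then contains points $x,x'$ with $p_k(x)\ge e^{-\beta}$ and $p_K(x')\ge e^{-\beta}$. Because $S_k(z)\le e^{z_k}$ and $S_K(z)\le e^{-z_k}$, we get $B_k(x)\ge-\beta$ and $B_k(x')\le\beta$. Hence $\|B\|_\infty\le\beta+\omega_h(B)$.

Insert this bound into Lemma \ref{lem:osc} with a fixed $\ell\ge2C_0$. For large $n$, rearranging gives
\[
\omega_h(B)\le2C_0\big(\ell^ah^a[B]_a+\beta/\ell\big)\quad\text{on the event }\{\Delta\le e^{-\beta}\}.
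\]
By \eqref{eq:two}, $\mathbb P_0(\omega_h(B)>3C_0\beta/\ell)\to0$. Since $\ell$ can be arbitrarily large, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Given $\varepsilon>0$, Proposition \ref{prop:slater} and the condition on $e_n$ provide $r>0$ such that, for all large $n$, $\|p-p_0\|_\infty<r$ implies $\dH(\Gamma_{n,I}(p),\Gamma_{n,I}(p_0))<\varepsilon$. Now apply Theorem \ref{thm:gp}. Measurability was shown in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Comparison with the Wavelet Condition}\label{ap:compare}
We check that the hypotheses of TW's Proposition 8 imply those of Theorem \ref{thm:gp}. Their covariate assumption contains Assumption \ref{as:cov}. They assume $\varphi_k(\tilde\delta_{n,k})\le n\tilde\delta_{n,k}^2$. Since $\varphi_k$ is nonincreasing, $\delta_n=\max_k\tilde\delta_{n,k}$ satisfies $\max_k\varphi_k(\delta_n)\le n\delta_n^2$.

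Their Assumptions 8 and 9 supply exponents $a_k>d/2$ with $W_k\in C^{a_k}$, and resolution levels $J_k\ge0$, such that
\[
2^{J_k}=o(\delta_n^{-2/d}),\qquad(\sqrt n\,\delta_n)^{1/(a_k-d/2)}=o(2^{J_k}).
\]
Take the index $k$ with the smallest $a_k$, and put $a=a_k$ and $t=2^{-J_k}\le1$. The first condition says that $n\delta_n^2=o(nt^d)$. The second gives $n\delta_n^2=o(t^{d-2a})=o(t^{-2a})$. For every $t>0$ we have $\min\{nt^d,t^{-2a}\}\le n^{2a/(2a+d)}$, so Assumption \ref{as:gp} holds.

\end{document}
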